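# Limits of Measuring Fairness from a Single Ranking under Noisy Sensitive Information

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ghazimatin et al. showed how to correct divergence-based fairness metrics of a ranking process when only proxy group labels are available. Their formulas relate population quantities, whereas an auditor often holds a single ranking. We determine how accurately several of these metrics can be measured from it. We assume i.i.d. individuals, two groups with known and non-vanishing true and proxy frequencies, and a proxy that has known error rates $p,q$ and is independent of the score given the group. Attention is uniform or logarithmic on the top $K$ positions, with $K$ large. Let $\theta=1-p-q>0$. For the normalized discounted difference, we prove that the existing correction attains the optimal error, of order $\min\{1,1/(\theta\sqrt K)\}$. For the metric that checks each position instead of each prefix, the existing correction is inconsistent, and the optimal error is of order

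$$\min\left\{1,\ \frac{\ln\big(1+\sqrt{\ln K}/(\theta K^{1/4})\big)}{\ln K}\right\}.$$

For a fixed proxy this is $1/(\theta K^{1/4}\sqrt{\ln K})$. No smoothness of the score distributions is required. We also construct a pairwise metric in the same family that cannot be estimated consistently even from true labels.

## 1 INTRODUCTION

**Motivation.** Suppose that an auditor receives one ranked list of job applicants, together with group labels predicted from their names. The auditor wants to assess the process that produced the list. Ghazimatin et al. [6] define a broad family of metrics for this purpose. Under either of two conditional independence assumptions, they express the true value of each metric through its proxy value.

To use such a formula, the auditor must first estimate the proxy value. In [6], this step is justified for pairwise demographic parity and, in expectation, for exposure. It is left open for the normalized discounted difference ($rND$), and it is not examined for the rest of the family.

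One of the remaining metrics deserves particular attention. A process is called fair in [6] if an individual's rank does not depend on their group. With uniform attention, the total variation distance from this ideal is proportional to the average absolute imbalance of the individual positions. We call this average the *positional difference* ($PD$). It records disparities that prefix averages cancel, for example when consecutive pages of results favor opposite groups. However, a single ranking contains only one noisy label per position, so it is not clear that $PD$ can be measured at all.

**Approach.** We study the smallest worst-case error of any estimator. The key observation is that ranking smooths the score distribution. In the bulk of the top $K$ positions, the rank of an individual with a given score typically fluctuates by about $\sqrt K$. The imbalance therefore varies on that scale, however irregular the scores are. The auditor faces about $\sqrt K$ unknown imbalances and has about $\sqrt K$ labels for each.

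The same fluctuation also shifts the observed pattern by about $\sqrt K$ positions. We show that this makes the individual imbalances impossible to estimate uniformly. Their total magnitude survives the shift, and we find the exact rate at which it can be recovered.

**Contributions.** In the model of Section 2, our contributions are as follows:

- We construct a pairwise metric from the family in [6] that cannot be estimated consistently from one ranking, even with true labels (Theorem 3.1).
- We settle the convergence question for $rND$ and show that the correction in [6] is optimal up to a constant (Theorem 3.2).
- As our main result, we prove matching upper and lower bounds for $PD$ at every noise level (Theorem 3.3). When the proxy is independent of the score given the group, $PD$ can be measured consistently exactly when $\theta\ge K^{-1/4-o(1)}$. For $rND$, the condition is $\theta\sqrt K\to\infty$.

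## 2 PROBLEM SETUP AND FAIRNESS METRICS

We draw $n$ i.i.d. individuals from a distribution $Q(S,A,\hat A)$. The score $S$ has a continuous distribution function $F$, and the group $A$ and its proxy $\hat A$ are binary. Rank 1 goes to the highest score. We write $A_{(j)}$ and $\hat A_{(j)}$ for the labels at rank $j$. The auditor observes $\hat A_{(1)},\dots,\hat A_{(n)}$ and knows

$$\beta=\mathbb P(A=1),\qquad p=\mathbb P(\hat A=1\mid A=0),\qquad q=\mathbb P(\hat A=0\mid A=1).$$

Let $\theta=1-p-q$ and $\hat\beta=\mathbb P(\hat A=1)=p+\theta\beta$. We take $\theta>0$, since a proxy with $\theta<0$ can be flipped. We fix $b\in(0,1/2]$ and assume $\beta,\hat\beta\in[b,1-b]$. The two assumptions of [6] are:

**Assumption I:** $\hat A\perp S\mid A$.

**Assumption II:** $A\perp S\mid\hat A$.

**Fairness metrics.** Fix a cutoff $K\le n$. The attention function is $v(t)=1$ or $v(t)=1/\log_2(t+1)$, and $w(t)=v(t)/\sum_{j\le K}v(j)$. In both cases $w$ is nonincreasing and, for $1\le t\le K$,

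$$w(t)\le \frac{1+\log_2(K/t)}{K},\qquad |w'(t)|\le \frac{2w(t)}{t}.\tag{1}$$

The imbalance at position $j$ is $\delta_j=\mathbb P(A_{(j)}=1)-\beta$.

- **Listwise metrics.** Summing the absolute value of the core $\mathcal M_3$ of [6] over the events "rank $\le j$" or "rank $=j$" gives, respectively,
$$rND=\sum_{j\le K}w(j)\Big|\frac1j\sum_{i\le j}\delta_i\Big|,\qquad PD=\sum_{j\le K}w(j)|\delta_j|.$$
Let $v=1$ and $K=n$. By Bayes' rule, $PD$ is then $2\beta(1-\beta)$ times the total variation distance between the rank distributions of the two groups.

- **Pairwise metrics.** For an event $T$ determined by the ranks of individuals 1 and 2,
$$\mathcal M_1=\mathbb P(T\mid A_1=0,A_2=1)-\mathbb P(T\mid A_1=1,A_2=0).$$

**Optimal error.** For a metric $\mathcal M$, let

$$\mathcal R_{\rm I}(\mathcal M)=\inf_{\widehat{\mathcal M}}\sup_Q\mathbb E|\widehat{\mathcal M}-\mathcal M|.$$

The infimum is over possibly randomized estimators. The supremum is over all $Q$ with the given $\beta,p,q$ that satisfy Assumption I. We define $\mathcal R_{\rm II}$ analogously. The constants $c,C,K_0$ and those implied by $\asymp$ and $O(\cdot)$ depend only on $b$. The notation $\tilde O(\cdot)$ also hides a fixed power of $\ell=\ln K$.

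**Latent positions.** The variable $X=n(1-F(S))$ is uniform on $[0,n]$. Put $h(x)=\mathbb P(A=1\mid X=x)-\beta$, extended by zero outside $[0,n]$. The order statistics of the positions satisfy

$$\delta_j=\mathbb E\,h(X_{(j)}),\qquad \mathbb EX_{(j)}\le j,\qquad \mathbb E(X_{(j)}-j)^2\le 2j.\tag{2}$$

Under Assumption I, the corrected label $Y=(\hat A-\hat\beta)/\theta$ satisfies $|Y|\le1/\theta$ and $\mathbb E[Y\mid X]=h(X)$. Conversely, every measurable $h$ on $[0,n]$ with $\int h=0$ and $|h|\le b$ comes from an admissible $Q$.

**Standard tools.** If two data distributions have target values at distance $g$, then every estimator has expected error at least

$$\tfrac g2(1-\mathrm{TV})\ge\tfrac g4e^{-\mathrm{KL}}\tag{3}$$

under one of them [15, Chapter 2]. We also use the Efron–Stein inequality [2]: the variance of a function of independent variables is at most half the sum of the mean squared changes caused by resampling one variable.

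## 3 EVALUATING FAIRNESS FROM A SINGLE RANKING

### 3.1 Feasibility of Fairness Measurement

We first show that an exact population formula does not make a metric measurable.

**Theorem 3.1.** *Let $\beta=1/2$, and allow any $p,q$, including $p=q=0$. There is an absolute constant $c>0$ such that, for all large $n$:*

1. *For some $E\subseteq\{1,\dots,n\}$, the pairwise metric with $T=\{\text{rank of individual 1}\in E\}$ has $\mathcal R_{\rm I}(\mathcal M_1)\ge c$.*
2. *Every estimator $(\hat\delta_j)$ has $\mathbb E\frac1n\sum_{j\le n}|\hat\delta_j-\delta_j|\ge c$ for some $Q$ satisfying Assumption I.*

*Proof.* Let $\lambda$ be a large constant, $\omega=\lambda\sqrt n$ and $m=\lfloor n/(4\omega)\rfloor$. Divide $W=[n/4,n/4+2m\omega)$ into $2m$ intervals of length $\omega$. Let $h_0$ alternate between $1/2$ and $-1/2$ on these intervals, starting with $1/2$, and vanish elsewhere. Set $h_1(x)=h_0(x-\omega)$ and $E=\{j:h_0(j)>0\}$.

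Given $X_1$, $X_2$, $A_1$ and $A_2$, the rank of individual 1 is $1+\mathbb 1[X_2<X_1]+\mathrm{Bin}(n-2,X_1/n)$. It is thus within $\sqrt{\lambda n}$ of $X_1$ with probability at least $1-1/\lambda$. The points within $\sqrt{\lambda n}$ of a jump of $h_0$ or $h_1$ form an $O(\lambda^{-1/2})$ fraction of $[0,n]$. The densities of $X_1$ in the two groups are $(1\pm2h)/n$. Therefore

$$\mathcal M_1=-\frac4n\int_{\{h_0>0\}}h+O(\lambda^{-1/2}).$$

The first term tends to $-1/2$ for $h=h_0$ and to $1/2$ for $h=h_1$.

In the same way, (2) gives $\frac1n\sum_j|\delta_j-h(j)|=O(\lambda^{-1/2})$ for both choices of $h$, while $\frac1n\sum_j|h_0(j)-h_1(j)|\to1/2$. Fix $\lambda$ so large that the targets in both statements are separated by at least $1/4$.

Under $h_k$, count the individuals before, inside and after $W+k\omega$. Given these three counts, the ranked labels have the same distribution for $k=0$ and $k=1$. The counts are multinomial. Their two outer cell probabilities are at least $1/4$ under $h_0$ and change by $\omega/n$ under $h_1$. Hence $\mathrm{KL}\le 8n(\omega/n)^2=8\lambda^2$, and (3) proves both statements. □

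### 3.2 Optimal Fairness Measurement Correction

**Prefix measurement under Assumption I.** The corrected estimator of [6] is

$$\widehat{rND}^{\,rec}=\frac1\theta\sum_{j\le K}w(j)\Big|\frac1j\sum_{i\le j}\hat A_{(i)}-\hat\beta\Big|.$$

**Theorem 3.2.** *Under Assumption I, $\mathbb E|\widehat{rND}^{\,rec}-rND|\le C/(\theta\sqrt K)$, also when $\hat\beta$ is replaced by the sample mean of the proxies. For $K_0\le K\le n$,*

$$\mathcal R_{\rm I}(rND)\asymp\min\{1,1/(\theta\sqrt K)\}.$$

The proof is in Appendix A. The case $p=q=0$ shows that the empirical $rND$ converges in mean as $K\to\infty$, which answers the question in Section 2 of [6].

**Positional measurement under Assumption I.** The corresponding estimator for $PD$ is $\sum_jw(j)|\hat A_{(j)}-\hat\beta|/\theta$. For a perfectly fair process its expectation is $2\hat\beta(1-\hat\beta)/\theta$, although $PD=0$. The next theorem states what can be achieved instead. Define

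$$\sigma=\frac1{\theta K^{1/4}},\qquad r=\min\Big\{1,\frac{\ln(1+\sigma\sqrt\ell)}{\ell}\Big\}.$$

**Theorem 3.3.** *For $K_0\le K\le n$, either attention function, and every $\theta\in(0,1]$,*

$$c\,r\le\mathcal R_{\rm I}(PD)\le C\,r.$$

*The lower bound holds even for estimators that observe the scores and know $F$.*

We prove the lower bound in Appendix B and the upper bound in Appendix C. Table 1 lists the main regimes. For a fixed proxy and small $\varepsilon$, error $\varepsilon$ takes $K\asymp(\theta\varepsilon)^{-2}$ for $rND$. For $PD$, it takes $K\asymp(\theta\varepsilon)^{-4}/\ln^2(1/(\theta\varepsilon))$. Observing more individuals below the cutoff improves neither rate.

**Table 1: Order of the optimal error under Assumption I.**

| Proxy strength | $rND$ | $PD$ |
|---|---|---|
| $\theta\ge K^{-1/4}\sqrt{\ln K}$ | $1/(\theta\sqrt K)$ | $1/(\theta K^{1/4}\sqrt{\ln K})$ |
| $\theta=K^{-1/4}$ | $K^{-1/4}$ | $\ln\ln K/\ln K$ |
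| $\theta=K^{-1/3}$ | $K^{-1/6}$ | $1$ |

**Measurement under Assumption II.** Here the true group is a noisy function of the proxy, so a weak proxy shrinks both the metric and the error.

**Corollary 3.4.** *For $K_0\le K\le n$,*

$$\mathcal R_{\rm II}(rND)\asymp\frac{\theta}{\sqrt K},\qquad \mathcal R_{\rm II}(PD)\asymp\frac{\theta}{K^{1/4}\sqrt{\ln K}}.$$

*Proof.* By Eq. (11) of [6], $\delta_j=\theta'\,(\mathbb P(\hat A_{(j)}=1)-\hat\beta)$, where

$$\theta'=\frac{\theta\beta(1-\beta)}{\hat\beta(1-\hat\beta)}\asymp\theta.$$

Every law of $(S,\hat A)$ with continuous scores and proxy frequency $\hat\beta$ is admissible, because $A$ can be drawn from $\hat A$ alone. So the optimal error is $\theta'$ times that of the noise-free problem with group frequency $\hat\beta$. Apply Theorems 3.2 and 3.3 to that problem. □

## 4 AN OPTIMAL ESTIMATOR FOR THE POSITIONAL DIFFERENCE

We now describe the estimator behind Theorem 3.3. Let $\varphi_s$ be the $N(0,s^2)$ density, let $L=\lceil\ell\rceil$, and put

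$$s(t)=\sqrt{t(n-t)/n},\qquad \mathcal K=[K^{2/3},K-K^{2/3}].$$

For each integer $d\ge0$, Appendix C.3 constructs a real polynomial $P_d$ of degree at most $d+1$ such that

$$\big|P_d(y)-|y|\big|\le \frac C{d+1}\quad\text{and}\quad|P_d'(y)|\le2\qquad\text{for }|y|\le2.\tag{4}$$

**Splitting.** Draw $n'\sim\mathrm{Poisson}(n/2)$, and output zero if $n'>n$. Otherwise, select $n'$ individuals uniformly at random and assign each independently and uniformly to one of five classes. One class consists of *anchors*. The others form two pairs, each with a *ruler* class and a *label* class.

**Local averages.** Consider each $m$ with $t_m=10m\in\mathcal K$, and set $s_m=s(t_m)$. Output zero if the $m$-th highest anchor does not exist. For an individual $k$ in the first label class, let $\Gamma_k$ be 10 times the number of first-pair rulers ranked between that anchor and $k$. Give it a negative sign if $k$ is above the anchor. Compute

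$$Z_m'=10\sum_kY_k\,\varphi_{s_m}(\Gamma_k)\,\mathbb 1[|\Gamma_k|\le s_m\ell/2].$$

Compute $Z_m''$ from the second pair in the same way.

**Noise cancellation.** With $\alpha=(1+\mathrm i)/2$, set $Z_m=\alpha Z_m'+\bar\alpha Z_m''$.

**Aggregation.** Put

$$\rho_m=\frac{250}\theta\sqrt{\frac L{s_m}},\qquad d_m=\Big\lfloor\frac{\ell}{24\ln(1+2\rho_m)}\Big\rfloor.$$

Output $\sum_m10\,w(t_m)\,\mathrm{Re}\,P_{d_m}(Z_m)$, clipped to $[0,1]$.

The local averages contain both label noise and errors in the measured distances. For a fixed proxy the two can have the same order, and their variance depends on the unknown $h$. Since $\alpha+\bar\alpha=1$ and $\alpha^2+\bar\alpha^2=0$, the complex combination keeps the mean and cancels the second cumulant of both. The variance never has to be estimated.

## 5 RELATED WORK

**Fairness measurement with proxy labels.** Identification and bias under proxy labels have been studied for classifiers [1, 4, 10]. For rankings, Ghosh et al. [7] document the effects of inferred labels, and Kırnap et al. [11] estimate metrics of a given list from sampled annotations. Our model and metric family come from [6], and $rND$ is due to Yang and Stoyanovich [16]. Jaenich et al. [9] use quantification to handle several groups and queries, and they report empirical improvements over [6]. These works do not give minimax rates for the metrics of a ranking process, and we are not aware of an earlier consistent single-ranking estimator of $PD$ in this model.

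**Estimation of nonsmooth functionals.** The closest technical work concerns $L_1$ norms of Gaussian means. We take polynomial approximation and moment-matching priors from Lepski, Nemirovski and Spokoiny [12] and Cai and Low [3]. Han, Jiao and Mukherjee [8] obtain sharp rates over Besov classes. The factors $1/\sqrt{\ln K}$ and $\ln\ln K/\ln K$ in Table 1 have counterparts in this literature.

Those results assume an observed design, a known noise level and, for functions, a smoothness class. Here the design is hidden, the effective noise level depends on $h$, and the smoothing comes from the ranking itself. By Theorem 3.1, the profile whose norm we estimate is not even uniformly estimable.

**Complex-valued corrections.** Adding imaginary noise to remove bias is an established device [12, 13]. Stefanski, Novick and Devanarayan [14] use replicated normal measurements for this purpose. We apply the idea to non-Gaussian errors that include the uncertainty in the ranks.

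## 6 CONCLUSIONS AND FUTURE WORK

Metrics that share exact proxy corrections can behave very differently on a single ranking. For a fixed proxy, $rND$ is measurable at rate $K^{-1/2}$ and $PD$ at rate $K^{-1/4}/\sqrt{\ln K}$, and neither rate can be improved. Some pairwise metrics cannot be measured consistently.

Our results concern rates. The constants and $K_0$ are large, and we make no claim about the performance of our estimator on short lists. The upper bounds also assume that $\beta,p,q$ are known. Estimated error rates, several observed rankings and more than two groups are natural next steps.

## REFERENCES

[1] P. Awasthi, A. Beutel, M. Kleindessner, J. Morgenstern, and X. Wang. 2021. Evaluating fairness of machine learning models under uncertain and incomplete information. In *FAccT*.

[2] S. Boucheron, G. Lugosi, and P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

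[3] T. T. Cai and M. G. Low. 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

[4] J. Chen, N. Kallus, X. Mao, G. Svacha, and M. Udell. 2019. Fairness under unawareness: Assessing disparity when protected class is unobserved. In *FAT\**.

[5] R. A. DeVore and G. G. Lorentz. 1993. *Constructive Approximation*. Springer.

[6] A. Ghazimatin, M. Kleindessner, C. Russell, Z. Abedjan, and J. Golebiowski. 2022. Measuring fairness of rankings under noisy sensitive information. In *FAccT*.

[7] A. Ghosh, R. Dutt, and C. Wilson. 2021. When fair ranking meets uncertain inference. In *SIGIR*.

[8] Y. Han, J. Jiao, and R. Mukherjee. On estimation of $L_r$-norms in Gaussian white noise models. arXiv:1710.03863.

[9] T. Jaenich, A. Moreo, A. Fabris, G. McDonald, A. Esuli, I. Ounis, and F. Sebastiani. 2025. Quantifying query fairness under unawareness. arXiv:2506.04140.

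[10] N. Kallus, X. Mao, and A. Zhou. 2021. Assessing algorithmic fairness with unobserved protected class using data combination. *Management Science*.

[11] Ö. Kırnap, F. Diaz, A. Biega, M. Ekstrand, B. Carterette, and E. Yilmaz. 2021. Estimation of fair ranking metrics with incomplete judgments. In *The Web Conference*.

[12] O. Lepski, A. Nemirovski, and V. Spokoiny. 1999. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

[13] L. A. Stefanski. 1989. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods* 18.

[14] L. A. Stefanski, S. J. Novick, and V. Devanarayan. 2005. Estimating a nonlinear function of a normal mean. *Biometrika* 92.

[15] A. B. Tsybakov. 2009. *Introduction to Nonparametric Estimation*. Springer.

[16] K. Yang and J. Stoyanovich. 2017. Measuring fairness in ranked outputs. In *SSDBM*.

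## APPENDIX

## A Proof of Theorem 3.2

*Upper bound.* Let $T_j=\sum_{i\le j}\hat A_{(i)}$, so that $\mathbb ET_j=j\hat\beta+\theta\sum_{i\le j}\delta_i$. Resampling one individual changes $T_j$ by at most one. A change requires that individual to be in the top $j$ before or after resampling, which has probability at most $2j/n$. Efron–Stein gives $\operatorname{Var}T_j\le j$. By the triangle inequality and (1),

$$\mathbb E|\widehat{rND}^{\,rec}-rND|\le\theta^{-1}\sum_{j\le K}w(j)j^{-1/2}\le \frac C{\theta\sqrt K}.$$

Using the sample mean in place of $\hat\beta$ adds at most $1/(\theta\sqrt n)$. Clipping to $[0,1]$ bounds the error by one.

*Lower bound.* Let $\eta=b\min\{1,1/(\theta\sqrt K)\}$. Compare $h=0$ with $h=\eta(\mathbb 1_{[0,K/2]}-\mathbb 1_{(K/2,K]})$. The KL divergence between the samples is at most $K\eta^2\theta^2/(\hat\beta(1-\hat\beta))\le1$.

For $i\le K/8$, Markov's inequality gives $\mathbb P(X_{(i)}>K/2)\le1/4$, so $\delta_i\ge\eta/2$ in the second model. Since $w$ is nonincreasing, that model has $rND\ge(\eta/2)\lfloor K/8\rfloor/K$. The first model has $rND=0$. Apply (3). □

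## B Proof of the lower bound in Theorem 3.3

### B.1 Two priors

For $N\ge1$, the Jackson kernel is the probability density on $[-\pi,\pi]$ given by

$$J_N(u)=\frac{3}{2\pi N(2N^2+1)}\Big(\frac{\sin(Nu/2)}{\sin(u/2)}\Big)^4=\frac1{2\pi}\sum_{|k|\le2N-2}f_ke^{\mathrm iku}.$$

It is a multiple of the squared Fejér kernel, so $f_k\ge0$. Moreover, $J_N(0)\ge N/(2\pi)$ and $\int|u|J_N(u)\,du\le C/N$ [5, Chapter 7]. We set $f_k=0$ for $|k|>2N-2$.

**Lemma B.1.** *There are distributions $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $2N$ such that $\mu_i=\int|y|\,d\nu_i$ satisfy $\mu_0\le C/N$ and $\mu_0-\mu_1\ge1/(18\pi N)$.*

*Proof.* Let $U$ have density $J_N$. Let $V$ take the $4N$ values $u\in\frac{\pi}{2N}\mathbb Z$ modulo $2\pi$, with probabilities $\frac\pi{2N}J_N(u)$. Then

$$\mathbb Ee^{\mathrm ikU}=f_k,\qquad \mathbb Ee^{\mathrm ikV}=\sum_{z\in\mathbb Z}f_{k+4Nz}.$$

These agree for $|k|\le2N$. So the laws $\nu_0$ of $\sin U$ and $\nu_1$ of $\sin V$ have the required moments, and $\mu_0\le\mathbb E|U|\le C/N$.

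Now use $|\sin u|=\frac2\pi-\frac4\pi\sum_{k\ge1}\frac{\cos 2ku}{4k^2-1}$. All terms in $\mu_0-\mu_1$ are nonnegative, and keeping only $z=-1$ gives

$$\mu_0-\mu_1\ge\frac4\pi\sum_{k\ge1}\frac{f_{2k-4N}}{4k^2-1}\ge\frac1{9\pi N^2}\sum_{k\text{ even}}f_k=\frac{J_N(0)+J_N(\pi)}{9N^2}\ge\frac1{18\pi N}.\qquad\square$$

Write $\psi=\sigma\sqrt\ell$. For constants $\lambda$ and $C_1\ge1$ fixed below, let

$$\eta=b\min\{1,\psi\},\qquad N=\Big\lceil\frac{C_1\ell}{\ln(e+\psi)}\Big\rceil,\qquad m=\lceil\sqrt K/\lambda\rceil.$$

Then $\eta/N\asymp r$ and $N=O(\ell)$.

Divide $[0,K]$ into $2m$ equal blocks, grouped into $m$ adjacent pairs. Each pair has length at most $\lambda\sqrt K$. Let $h$ equal $\eta y_k$ and $-\eta y_k$ on the two blocks of pair $k$, and zero on $(K,n]$. Under prior $i$, the $y_k$ are i.i.d. from $\nu_i$. Every resulting $h$ is admissible. We write $\mathbb E_i$ for expectation under prior $i$.

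### B.2 The priors separate the metric

Let $e_j$ be the probability that $X_{(j)}$ falls outside the block containing $j$. By (2) and the triangle inequality,

$$(1-2e_j)\eta\mu_i\le\mathbb E_i|\delta_j|\le\eta\mu_i.$$

If $j$ is at least $\sqrt{\lambda K}$ from every block endpoint, then $e_j\le2/\lambda$ by (2). For large $K$, at most $5K/\sqrt\lambda$ other positions remain. By (1), their total weight is $O(\lambda^{-1/2}\ln\lambda)$.

By Lemma B.1, $(\mu_0-\mu_1)/\mu_0$ is bounded below by an absolute constant. We can therefore fix an absolute $\lambda$ for which $\sum_jw(j)e_j\le(\mu_0-\mu_1)/(4\mu_0)$. Then

$$g:=\mathbb E_0PD-\mathbb E_1PD\ge\eta(\mu_0-\mu_1)/2\ge c\,\eta/N.$$

Changing $y_k$ changes $PD$ by at most $2\eta W_k$, where $W_k=\sum_{j\le K}w(j)\mathbb P(X_{(j)}\in\text{pair }k)$. The expected number of individuals in a pair equals its length. Hence $W_k\le w(1)\lambda\sqrt K=\tilde O(K^{-1/2})$, and also $\sum_kW_k\le1$.

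Efron–Stein now bounds the variance of $PD$ under either prior by $\tilde O(\eta^2K^{-1/2})=o(g^2)$. Thus $PD$ lies within $g/4$ of its prior mean with probability $1-o(1)$.

### B.3 The priors are indistinguishable

Reveal all latent positions, whose law does not depend on $h$. Given the positions, the proxy labels in different pairs are independent under each prior. The labels outside $[0,K]$ have the same law under both.

Consider a pair containing $n_*$ individuals, with parameter $y$. Relative to i.i.d. Bernoulli$(\hat\beta)$ labels, its likelihood ratio is $\prod_i(1+\sqrt\omega\,y\chi_i)$, where

$$\omega=\frac{\eta^2\theta^2}{\hat\beta(1-\hat\beta)},\qquad \chi_i=\pm\frac{\hat A_i-\hat\beta}{\sqrt{\hat\beta(1-\hat\beta)}},$$

and the sign is that of the block. Products of distinct $\chi_i$ are orthonormal under the reference law. The moments of $y$ agree up to order $2N$ and differ by at most 2 afterwards. So the squared $L_2$ distance between the two averaged likelihood ratios is at most $4\sum_{k>2N}\binom{n_*}k\omega^k$.

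Since $n_*$ is binomial, $\mathbb E\binom{n_*}k\le(\lambda\sqrt K)^k/k!$. Summing over the pairs and using Jensen's inequality gives

$$\mathrm{TV}\le m\Big(\sum_{k>2N}\frac{u^k}{k!}\Big)^{1/2},\qquad u=\lambda\sqrt K\,\omega\le\frac{\lambda\ell}{\max\{1,\psi\}^2}.$$

The function $(e+\psi)\ln(e+\psi)/\max\{1,\psi\}^2$ is bounded. So we can fix $C_1$ such that $eu/(2N)\le1/(e+\psi)$ for all $\psi$. Using $k!\ge(k/e)^k$, the sum is at most $(e+\psi)^{-2N}\le K^{-2}$. Hence $\mathrm{TV}\le m/K=o(1)$.

Finally, take an estimator with worst-case error $R$, and threshold it midway between the two prior means. By Markov's inequality and Section B.2, the two error probabilities of this test sum to at most $8R/g+o(1)$. They also sum to at least $1-\mathrm{TV}$. For large $K$, it follows that $R\ge g/16\ge c\,r$. □

## C Proof of the upper bound in Theorem 3.3

If $\sigma>K^{1/50}$, then $r\ge1/50$ and the estimator zero suffices. We assume $\sigma\le K^{1/50}$ and analyze the estimator of Section 4. Throughout, $K$ is large.

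### C.1 Gaussian smoothing

Let $D(t)=\min\{t,K-t\}$. Since $n\ge K$, whenever $D(t)\ge K^{2/3}/2$ we have

$$\frac{K^{2/3}}4\le \frac{D(t)}2\le s(t)^2\le K,\qquad |(\ln s)'(t)|\le\frac1{D(t)},\qquad |(\ln w)'(t)|\le\frac2{D(t)}.\tag{5}$$

Define

$$H(s,a)=\int h(x)\varphi_s(x-a)\,dx,\qquad G(t)=w(t)|H(s(t),t)|.$$

Because $|h|\le1$,

$$|H|\le1,\qquad|\partial_aH|\le1/s,\qquad|s\,\partial_sH|\le2.\tag{6}$$

**Lemma C.1.** $PD=\int_{\mathcal K}G+\tilde O(K^{-1/3})$.

*Proof.* Let $j\in\mathcal K$ and $s=s(j)$. The density of $(X_{(j)}-j)/s$ is proportional to $e^{f(z)}$, where

$$f(z)=(j-1)\ln\Big(1+\frac{sz}j\Big)+(n-j)\ln\Big(1-\frac{sz}{n-j}\Big).$$

Since $s^2/j+s^2/(n-j)=1$, Taylor expansion gives $f(z)=-z^2/2+O(\ell^3/s)$ for $|z|\le\ell$. Concavity and $f(0)=0$ then give $f(z)\le-\ell|z|/3$ for $|z|>\ell$. The normalized density is therefore within $\tilde O(1/s)$ of $\varphi_1$ in $L_1$, and so $\delta_j=H(s(j),j)+\tilde O(K^{-1/3})$.

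The positions outside $\mathcal K$ have total weight $\tilde O(K^{-1/3})$. By (1), (5) and (6), $G$ is Lipschitz on $\mathcal K$ with constant $\tilde O(K^{-4/3})$. Replacing the sum by an integral thus costs $\tilde O(K^{-1/3})$. □

### C.2 Anchors

The event $n'>n$ has probability at most $e^{-cn}$. Outside it, the five classes can be coupled to coincide with five independent marked Poisson processes of intensity $1/10$ on $[0,n]$. We work with these processes.

Let $a_1<a_2<\cdots$ be the anchor positions. Let $\mathcal A$ be the event that $a_m$ exists and $|a_m-10m|\le\ell\sqrt K$ for every $m$ with $10m\le K-K^{2/3}/2$. Poisson tail bounds give $\mathbb P(\mathcal A^c)\le Ce^{-c\ell^2}$. On $\mathcal A$, define

$$\Pi=\sum_{m:\,t_m\in\mathcal K}10\,w(t_m)|H(s_m,a_m)|.$$

**Lemma C.2.** $\mathbb E\big[\mathbb 1_{\mathcal A}\,|\Pi-PD|\big]=\tilde O(K^{-1/3})$.

*Proof.* On $\mathcal A$, we have $D\ge D(t_m)/2$ between $t_m$ and $a_m$. By (1), (5) and (6), replacing the $m$-th summand by $10G(a_m)$ costs $\tilde O(K^{-1/2}/D(t_m))$. These costs sum to $\tilde O(K^{-1/2})$.

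Replacing the condition $t_m\in\mathcal K$ by $a_m\in\mathcal K$ affects $\tilde O(\sqrt K)$ summands, each of size $\tilde O(1/K)$. The resulting Poisson sum $10\sum_{a_m\in\mathcal K}G(a_m)$ has mean $\int_{\mathcal K}G$ and variance $10\int_{\mathcal K}G^2=\tilde O(1/K)$. Lemma C.1 completes the proof. □

From now on we condition on an anchor configuration in $\mathcal A$. The other four processes are independent of it.

### C.3 Estimation at one anchor

Fix $m$ and drop it from the notation. Write $H=H(s,a)$ and $\tau=10/(\theta\sqrt s)$, so that $\rho=25\tau\sqrt L$. The window $I=[a-s\ell,a+s\ell]$ lies inside $[0,K]$.

We use two facts about a Poisson process with intensity measure $\mu$. The centered sum of a bounded function $f$ has $k$-th cumulant $\int f^k\,d\mu$ for $k\ge2$. If $|f|\le u$ and the variance is at most $V$, then this sum exceeds $y$ in absolute value with probability at most $2\exp(-y^2/(2V+2uy/3))$.

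**Lemma C.3.** *With probability $1-O(K^{-3})$,*

$$Z'=H+\Lambda'+\tilde O(1/(\theta s)).$$

*Here $\Lambda'$ is centered, depends only on the first pair of processes inside $I$, and has cumulants $|\kappa_k|\le\tau^ks^{1-k/2}$ for $k\ge2$.*

*Proof.* Let $\Gamma(x)$ be 10 times the signed ruler count from $a$ to $x$, and put $\Delta(x)=\Gamma(x)-(x-a)$. Apply the tail bound, in its maximal form given by Doob's inequality. With probability $1-O(K^{-3})$, we have $\sup_I|\Delta|\le\ell^2\sqrt s$, and $I$ contains at most $s\ell$ points of the label class.

On this event, monotonicity gives $|\Gamma|>s\ell/2$ outside $I$, so only points in $I$ contribute to $Z'$. Removing the indicator for these points costs $O(\ell e^{-\ell^2/8}/\theta)$. Since $|\varphi_s''|\le s^{-3}$, Taylor's theorem gives

$$Z'=10\sum_{x\in I}Y\varphi_s(x-a)+10\sum_{x\in I}Y\varphi_s'(x-a)\Delta(x)+\tilde O(1/(\theta s)),$$

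where both sums run over the label class.

Condition on rulers that satisfy the bound on $\Delta$. The second sum has mean $\int_Ih(x)\varphi_s'(x-a)\Delta(x)\,dx$. Its summands are $O(\ell^2s^{-3/2}/\theta)$ and its variance is $O(\ell^5/(\theta s)^2)$. It is therefore within $\ell^4/(\theta s)$ of this mean with probability $1-O(K^{-3})$.

By Fubini's theorem, this mean equals $10\sum_zg(z)-\int_Ig$. Here $z$ runs over the rulers in $I$, and

$$g(z)=\begin{cases}\ \ \int_z^{a+s\ell}h(x)\varphi_s'(x-a)\,dx,&z>a,\\[2pt] -\int_{a-s\ell}^zh(x)\varphi_s'(x-a)\,dx,&z<a.\end{cases}$$

Since $\varphi_s$ is monotone on each side of zero, $|g(z)|\le\varphi_s(z-a)$. Define

$$\Lambda'=\Big(10\sum_{x\in I}Y\varphi_s(x-a)-\int_Ih(x)\varphi_s(x-a)\,dx\Big)+\Big(10\sum_zg(z)-\int_Ig\Big).$$

The first integral equals $H+O(e^{-\ell^2/2})$, which gives the expansion. The two brackets are independent centered Poisson sums. Hence

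$$|\kappa_k|\le\tfrac2{10}(10/\theta)^k\int\varphi_s^k\le(10/\theta)^ks^{1-k}=\tau^ks^{1-k/2}.\qquad\square$$

The second pair of processes gives an independent copy $\Lambda''$. Put $\xi=\alpha\Lambda'+\bar\alpha\Lambda''$.

**Lemma C.4.** *We have $\mathbb E\xi=\mathbb E\xi^2=0$ and $|\mathbb E\xi^k|\le2\,k!\,(\tau s^{-1/6})^k$ for $k\ge3$. Moreover, $\|\xi\|_{2L}\le\rho/e^2$.*

*Proof.* Since $\alpha^2+\bar\alpha^2=0$, for complex $z$ we have

$$\mathbb Ee^{z\xi}=\exp\Big(\sum_{k\ge3}(\alpha^k+\bar\alpha^k)\kappa_k\frac{z^k}{k!}\Big).$$

This shows that the first two moments vanish. For $k\ge3$ we have $|\alpha^k+\bar\alpha^k|\le1$. On the circle $|z|=s^{1/6}/\tau$, the exponent therefore has modulus at most $\sum_{k\ge3}s^{1-k/3}/k!<1/4$. Cauchy's estimate gives the bound on $\mathbb E\xi^k$.

For real $|z|\le\sqrt s/\tau$, the cumulant bound gives $\mathbb Ee^{z\Lambda'}\le e^{z^2\tau^2}$. Take $z=\sqrt L/\tau$ and use $y^{2L}\le(2L/(ez))^{2L}e^{zy}$ for $y\ge0$. This yields $\|\Lambda'\|_{2L}\le2\tau\sqrt L$. Thus $\|\xi\|_{2L}\le3\tau\sqrt L\le\rho/e^2$. □

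**The polynomials.** To obtain (4), let $N=\lfloor(d+3)/2\rfloor$ and convolve $4|\cos u|$ with $J_N$. The result is an even trigonometric polynomial of degree at most $d+1$, so it equals $P_d(4\cos u)$ for a real polynomial $P_d$. It is within $C/N$ of $4|\cos u|$ and is 4-Lipschitz in $u$. When $|4\cos u|\le2$, we have $|4\sin u|\ge2$. This proves (4).

**Lemma C.5.** *With probability $1-O(K^{-2})$,*

$$P_d(Z)=P_d(H)+\Xi+\tilde O(\sigma K^{-1/24}).$$

*Here $\Xi$ depends only on the points in $I$, and it satisfies $|\mathbb E\Xi|=\tilde O(\sigma K^{-1/24})$ and $\|\Xi\|_2=\tilde O(\sigma K^{1/8})$.*

*Proof.* By Bernstein's growth inequality [5, Chapter 4], a polynomial of degree at most $d$ that is bounded by 1 on $[-1,1]$ has modulus at most $(1+2|z|)^d$ at every complex $z$. Apply this to $P_d'(H+\cdot)/2$. By the choice of $d$,

$$|P_d'(H+z)|\le M:=2K^{1/24}\qquad\text{for }|z|\le\rho.$$

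Write $P_d(H+z)=P_d(H)+\sum_{k\ge1}c_kz^k$. Cauchy's estimate gives $|c_k|\le M\rho^{1-k}$. Define $\Xi=\sum_{k=1}^Lc_k\xi^k$.

Lemma C.4 and Markov's inequality give $\mathbb P(|\xi|>\rho/e)\le e^{-2L}\le K^{-2}$. Outside this event and the exceptional events of Lemma C.3, we have $Z=H+\xi+\zeta$ with $|\zeta|=\tilde O(\rho s^{-1/2})$. In particular, $|\zeta|\le\rho/2$. Both $\xi$ and $\xi+\zeta$ then lie in the disc of radius $\rho$, so

$$|P_d(Z)-P_d(H)-\Xi|\le M|\zeta|+M\rho\sum_{k>L}e^{-k}=\tilde O(M\rho s^{-1/2}).$$

Lemma C.4 also gives

$$|\mathbb E\Xi|\le2M\rho\sum_{k\ge3}(Ls^{-1/6})^k=\tilde O(M\rho s^{-1/2}),\qquad \|\Xi\|_2\le M\rho\sum_{k\ge1}e^{-2k}\le M\rho.$$

By (5), $s^{-1/2}=O(K^{-1/6})$. Hence $M\rho=\tilde O(\sigma K^{1/8})$ and $M\rho s^{-1/2}=\tilde O(\sigma K^{-1/24})$. □

### C.4 Summing over the anchors

*Approximation error.* Put $u_m=K^{1/4}/\sqrt{s_m}\ge1$, so that $2\rho_m\le Cu_m\sigma\sqrt\ell$. For $u\ge1$ and $y\ge0$ we have $\ln(1+uy)\le u\ln(1+y)$. Therefore

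$$\frac1{d_m+1}\le\frac{24\ln(1+2\rho_m)}\ell\le Cu_m\,r.$$

By (1) and (5),

$$\sum_mw(t_m)u_m\le\frac CK\sum_m\Big(1+\log_2\frac K{t_m}\Big)\Big(\frac K{D(t_m)}\Big)^{1/4}\le C.$$

Together with (4), this shows that $\sum_m10\,w(t_m)P_{d_m}(H(s_m,a_m))$ is within $Cr$ of $\Pi$.

*Stochastic error.* Variables $\Xi_m$ with disjoint windows are independent. On $\mathcal A$, two windows can meet only if $|t_m-t_{m'}|\le4\ell\sqrt K$, so each window meets $\tilde O(\sqrt K)$ others. There are at most $K$ windows, and each has weight $\tilde O(1/K)$. Lemma C.5 therefore gives

$$\mathbb E\Big|\sum_m10\,w(t_m)\Xi_m\Big|=\tilde O(\sigma K^{-1/24})+\tilde O(K^{-1/4}\cdot\sigma K^{1/8})=\tilde O(\sigma K^{-1/24}).$$

*Conclusion.* All exceptional events together have probability $O(1/K)$. Clipping bounds the error by one on these events and never increases it elsewhere. Adding Lemma C.2, we obtain

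$$\mathbb E|\widehat{PD}-PD|\le Cr+\tilde O(K^{-1/3}+\sigma K^{-1/24}).$$

We have $K^{-1/4}\le\sigma\le K^{1/50}$ and $r\ge c\min\{1,\sigma\}/\ell$. The last term is therefore $o(r)$, uniformly in $n$, $\theta$ and $Q$. □
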